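# The Cost of Polynomial Counting in Message Passing Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Message Passing Neural Networks (MPNN) with mean aggregation can check polynomial constraints on node counts, as Sälzer, Bergsträßer and Lin recently showed. Their networks evaluate every monomial separately and can be exponentially large. We determine what polynomial counting actually costs.

Let $p$ be any integer polynomial of degree $k\ge 1$ in $m$ counts, and consider the task of comparing $|p|$ with a further count. The smallest ReLU MPNN for this task has size $(m+\mathrm{dc}(p))^{\Theta(1)}$, where $\mathrm{dc}$ is determinantal complexity. The lower bound already applies to the total dimension of the states, however large the feedforward networks are. Moreover, exactly $k$ layers are needed, and without sum aggregation the best certainty is of order $|V|^{-k}$.

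In particular, the permanent requires MPNN of superpolynomial size if and only if Valiant's permanent versus determinant conjecture holds over $\mathbb Q$. We also characterise the size needed for arbitrary global counting properties, and show that MPNN with multiplicative gating correspond exactly to the presentable border of VP.

## 1 Introduction

Message Passing Neural Networks (MPNN) compute on a graph by repeatedly aggregating the states of its nodes. Aggregation is a form of counting, so their expressive power is usually described by logics that count. Barceló et al. (2020) used counting up to a threshold. Nunn et al. (2024) and Benedikt et al. (2024) used linear arithmetic.

Sälzer, Bergsträßer and Lin (2026), henceforth SBL, went beyond linear arithmetic. Averaging a value that is present only at the red nodes multiplies it by the proportion of red nodes. With this operation they showed that MPNN recognise fragments of Peano modal logic (PML), in which counts are constrained by arbitrary polynomials.

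This leaves open which polynomial constraints a network of feasible size can express. The construction of SBL spends state dimensions on every monomial. For an $r\times r$ matrix of counts it needs $r!$ dimensions for the determinant, and as many for the permanent. *We show that the cost of a polynomial is its determinantal complexity*: the least order of a matrix of affine forms whose determinant is that polynomial. Figure 1 lists the results.

| Constraint | Resource | Optimum | Where |
|---|---|---|---|
| $\lvert p(\boldsymbol x)\rvert\le y$ | size, total dimension | $(m+\mathrm{dc}(p))^{\Theta(1)}$ | Th. 1, 4 |
| $\lvert p(\boldsymbol x)\rvert\le y$ | layers | $k$ | Th. 1, 3 |
| $\lvert p(\boldsymbol x)\rvert\le y$ | certainty without sum | order $\lvert V\rvert^{-k}$ | Th. 1, 3 |
| $p\le 0$, for $p$ homogeneous, irreducible and sign-changing | size, total dimension | $(m+\mathrm{dc}(p))^{\Theta(1)}$ | Th. 5 |
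| any global counting property | size | determinantal circuit size, up to a polynomial | Th. 6 |
| $\lvert p(\boldsymbol x)\rvert\le y$, with gating | size | presentable border complexity, up to a polynomial in it, $m$ and $k$ | Th. 7 |

*Figure 1: Overview of results for a polynomial $p$ of degree $k$ in $m$ variables.*

The upper bound comes from observing that one mean aggregation can multiply a vector by a whole matrix of linear forms in the counts.

The lower bound is the main work. A network that decides a constraint need not compute the polynomial. It can branch, and it only has to be right at integer points, so its decision boundary may be a different hypersurface altogether. We show that this hypersurface is defined by a small determinant. We then recover a small determinant for $p$ by expanding the defining polynomial at infinity.

**Conditions.** Our upper bounds assume only that the focus is marked. For formulas without nested modalities, this removes the regularity, the self-loop and the additional sum or max aggregation from Theorems 2–5 of SBL. Our lower bounds allow mean, sum and max together, and hold on regular graphs with a strongly marked focus. As in SBL, one network must be correct on graphs of all sizes, in exact arithmetic.

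Some condition on the constraint is unavoidable, since $p^2+1\le 0$ is trivial however hard $p$ is. Comparing $|p|$ with a free count $y$ gives a meaningful task for every $p$.

**Organization.** Section 2 fixes the definitions. Section 3 turns determinants into MPNN, and Section 4 turns MPNN into determinants. Section 5 treats further constraints and gated networks, and Section 6 concludes. Three elementary lemmas are deferred to Appendix A.

### 1.1 Related Work

Multiplication by masking and averaging is taken from SBL and from Sälzer, Köcher, Kozachinskiy, Zetzsche and Lin (2026). The latter show that transformers with uniform attention, and without positional encodings or masking, express exactly the semialgebraic counting properties. They use at most $k$ layers for degree $k$, and a dimension proportional to the number of monomials. Their converse splits a network into algebraic pieces, as Khalife and Basu (2023) do for MPNN. We use this splitting too, and bound the complexity of each piece.

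Grohe (2023) and Barlag et al. (2024) relate MPNN to circuit families that take the whole graph as input. In those results the graph grows. Here the constraint grows, and each network handles all graphs. Dimension lower bounds for particular tasks are known for pooling networks (Zweig and Bruna 2022) and for uniform attention with bounded precision (Altabaa, Schnabel and Tomlinson 2026). We know of no earlier characterisation of the size required by every polynomial.

The closest results in algebraic complexity compare deciding with computing. Bürgisser (2004), by a method also found by Lickteig, bounds the border complexity of $p$ in terms of its degree and the cost of deciding $y=p(\boldsymbol x)$ over a field. In that setting $y-p$ divides one of the tested polynomials. Over the integers it need not, so factorisation theorems such as that of Sinhababu and Thierauf (2021) do not apply to our main problem. Yao (1991) handles integer inputs for scale-invariant problems, and Theorem 5 follows his idea of passing to leading forms.

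Our Lemmas 4 and 5 supply the missing step. They borrow Bürgisser's idea of replacing a zero set by a level set. They also use the root formula that Bhattacharjee et al. (2025) brought into algebraic complexity.

## 2 Preliminaries

A *graph* $G=(V,E,L)$ is finite and directed, may have loops, and has labels $L\colon V\to\{0,1\}^{d_0}$. The coordinates of a label are *colours*. We always write $n=|V|$. One colour is the *mark*. A *marked graph* is a pair $(G,v)$ in which the *focus* $v$ is the only node with this colour. It is *strongly marked* if $v$ also has a loop.

We write $[P]\in\{0,1\}$ for the truth value of a statement $P$, and $[w^i]f$ for the coefficient of $w^i$ in $f$. The homogeneous component of degree $j$ of a polynomial $q$ is $q_j$. The nonzero component of highest degree is the *leading form*.

### Message Passing Neural Networks

We use the model of SBL. A *feedforward neural network* (FNN) is a sequence of layers of neurons. Each neuron applies $\mathrm{relu}(z)=\max(0,z)$ to a rational affine function of the preceding layer.

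An *MPNN* $M$ with $\ell$ layers initialises the state of each node with its label. Layer $j$ computes a new state in $\mathbb Q^{d_j}$ by applying an FNN to the old state and three aggregates of old states. These range over the in-neighbours, the out-neighbours and all nodes. Each aggregate is a mean, a sum or a coordinatewise maximum, and is zero on the empty multiset. In a *mean MPNN* all aggregates are means. The *output* is the last coordinate of the final state of the focus.

The *size* of $M$ is $d_0$ plus the number of neurons. Its *total dimension* is $\dim(M)=d_0+\dots+d_\ell$. Thus $\ell<\dim(M)\le\mathrm{size}(M)$. As usual in algebraic complexity, the bit length of constants is not counted.

### Peano Modal Logic

At a node $v$, the modalities $\mathit{id}$, $E_{\rm in}$, $E_{\rm out}$ and $\top$ denote $\{v\}$, the in-neighbours, the out-neighbours and $V$. Let $\psi$ be a Boolean combination of integer polynomial inequalities. The formula
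$$\langle\pi_1,\dots,\pi_r\rangle_{\psi}(\chi_1,\dots,\chi_r)$$
holds if $\psi(c_1,\dots,c_r)$ does, where $c_i$ counts the nodes in the set denoted by $\pi_i$ that satisfy $\chi_i$. The fragment $\mathrm{PML}_1$ consists of the Boolean combinations of colours and such formulas with propositional $\chi_i$.

Propositional formulas $\chi_1,\dots,\chi_r$ are *independent* if there are labels $\lambda_0,\dots,\lambda_r$ such that exactly $\lambda_0$ carries the mark, and $\lambda_i$ satisfies $\chi_j$ if and only if $i=j$. Distinct colours other than the mark are independent.

A *threshold formula* for $p\in\mathbb Z[x_1,\dots,x_m]$ is a formula
$$\langle\pi_1,\dots,\pi_{m+1}\rangle_{p(\boldsymbol x)\le y\ \wedge\ -p(\boldsymbol x)\le y}(\chi_1,\dots,\chi_{m+1})$$
with independent $\chi_i$ and modalities other than $\mathit{id}$. In the *standard* threshold formula $\theta_p$, all modalities are $\top$, the $\chi_i$ are distinct colours, and $d_0=m+2$.

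### Determinants and Branching Programs

The *determinantal complexity* $\mathrm{dc}(f)$ is the least order of a matrix of rational affine forms with determinant $f$. *Valiant's conjecture over $\mathbb Q$* says that $\mathrm{dc}(\mathrm{per}_r)$ is not polynomially bounded, where $\mathrm{per}_r$ is the $r\times r$ permanent.

An *algebraic branching program* (ABP) is an acyclic directed graph with a source, a different sink, and rational affine forms on its edges. It computes the sum, over all paths from source to sink, of the product of the edge labels. Let $\mathrm{abp}(f)$ be the least number of vertices of an ABP for $f$. Then $\deg f<\mathrm{abp}(f)$.

We use three published results.

**(F1)** $\mathrm{dc}(f)=O(\mathrm{abp}(f))$ and $\mathrm{abp}(f)=O(\mathrm{dc}(f)^3)$ (Valiant 1979; Mahajan and Vinay 1997; see also Malod and Portier 2008).

**(F2)** Let $F(w,\varepsilon)$ be a polynomial over a field of characteristic zero with $F(0,0)=0$ and $\partial_wF(0,0)=1$. The unique power series $Y(\varepsilon)$ with $Y(0)=0$ and $F(Y,\varepsilon)=0$ is
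$$Y=\sum_{i\ge1}\frac1i\,[w^{i-1}]\,(w-F)^i .$$
This is a form of Lagrange inversion (Furstenberg 1967; Bhattacharjee et al. 2025, Corollary 1.6).

**(F3)** If $g$ divides $f\ne0$ in $\mathbb Q[x_1,\dots,x_m]$, then $\mathrm{abp}(g)\le(m+\mathrm{abp}(f))^{O(1)}$ (Sinhababu and Thierauf 2021). Only Theorem 5 needs this.

All constants hidden in exponents are absolute.

### Connection between MPNN and PML

Following SBL, $M$ *recognises* $\varphi$ *with certainty* $c\colon\mathbb N\to(0,1]$ if, on every marked graph, its output is $c(n)$ when $\varphi$ holds and $0$ otherwise. We say that $M$ *decides* $\varphi$ if its output is positive exactly when $\varphi$ holds. Our constructions recognise, while our lower bounds assume only that $M$ decides.

## 3 From Determinants to MPNN

### Global Modalities Only

We store a bit $b$ as $\eta b$, where the *unit* $\eta=n^{-e}$ is known to every node. Lemma 6 provides constant-size gadgets for computing with such bits. A signed number is stored as its positive and negative parts.

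**Lemma 1.** *Let $p\in\mathbb Z[x_1,\dots,x_m]$, $s=\mathrm{abp}(p)$ and $k\ge\max(1,\deg p)$. Suppose that after some layer every node $u$ holds a unit $\eta$ and values $\eta b_0(u),\dots,\eta b_m(u)$, where the $b_i(u)$ are bits and $b_0$ is the mark. Put $x_i=\sum_u b_i(u)$. Then $k$ further layers, with global mean aggregation and $O(kms)$ neurons, provide every node with $\eta n^{-k}$ and $\eta n^{-k}[p(\boldsymbol x)\le0]$.*

*Proof.* By Lemma 7(d) there are rational $s\times s$ matrices $R_i$ and vectors $\boldsymbol\alpha,\boldsymbol\beta$ such that $p=\boldsymbol\alpha^{\mathsf T}\boldsymbol h_k$, where
$$\boldsymbol h_0=\boldsymbol\beta,\qquad \boldsymbol h_{j+1}=\sum_{i=1}^m x_iR_i\boldsymbol h_j+\boldsymbol\beta .$$
In the $j$-th new layer, every node will compute $\eta_j=\eta n^{-j}$ and $\boldsymbol z_j=\eta_j\boldsymbol h_j(\boldsymbol x)$.

The first aggregation returns $\eta/n$ and all $\eta x_i/n$. The vector $\boldsymbol z_1$ is a linear function of these numbers.

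Suppose that $\eta_j$ and $\boldsymbol z_j$ have been computed, with $j<k$. The entries of $\boldsymbol h_j$ have degree at most $j$, and $0\le x_i\le n$. Hence $\eta_j$ and all entries of the vectors $R_i\boldsymbol z_j$ have absolute value at most $B\eta$, for a constant $B$ independent of the graph. By Lemma 6, the same FNN can go on to compute
$$b_0(u)\eta_j\qquad\text{and}\qquad \sum_{i=1}^m b_i(u)R_i\boldsymbol z_j+b_0(u)\eta_j\boldsymbol\beta$$
with $O(ms)$ neurons. The means of these values over all nodes are $\eta_{j+1}$ and $\boldsymbol z_{j+1}$.

Finally, $\boldsymbol\alpha^{\mathsf T}\boldsymbol z_k=\eta_kp(\boldsymbol x)$ and $p(\boldsymbol x)$ is an integer. Therefore
$$\mathrm{relu}\big(\eta_k-\mathrm{relu}(\boldsymbol\alpha^{\mathsf T}\boldsymbol z_k)\big)=\eta_k[p(\boldsymbol x)\le0].\qquad\square$$

**Theorem 1.** *Let $p\in\mathbb Z[x_1,\dots,x_m]$ have degree $k\ge1$. A mean MPNN with $k$ layers and size $O(km\cdot\mathrm{abp}(p))$ recognises $\theta_p$ with certainty $n^{-k}$.*

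*Proof.* The initial labels meet the hypothesis of Lemma 1 with $\eta=1$, which is available as a bias. Apply the lemma to $p-y$ and $-p-y$ in parallel, and take the conjunction in the last FNN. $\square$

**Example 1.** Let $x_{ij}$ count the nodes of colour $(i,j)$, for $1\le i,j\le r$. By (F1), the constraint $|\det(x_{ij})|\le y$ is recognised with $O(r^6)$ neurons, although the determinant has $r!$ monomials. A polynomial-kernel classifier $\sum_{j\le N}a_j(\langle\boldsymbol w_j,\boldsymbol x\rangle+1)^k\le0$ with integer parameters is recognised with $O(k^2mN)$ neurons.

### Mixed Modalities

Local counts at the focus can be turned into global counts in one layer.

**Theorem 2.** *Every $\varphi\in\mathrm{PML}_1$ whose polynomials have degree at most $k$, where $k\ge1$, is recognised on all marked graphs by a mean MPNN with $k+1$ layers and certainty $n^{-k-1}$. Its size is polynomial in $d_0$, $k$ and the length of $\varphi$, even if polynomials are written as unexpanded terms or as determinants.*

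*Proof.* In the first layer, the global mean of the mark is $1/n$. The mean of the mark over the in-neighbours of $u$ is at least $1/n$ if $u$ is an out-neighbour of the focus, and is $0$ otherwise. The minimum of these two numbers and $[u\models\chi]$ is therefore
$$\tfrac1n\,[\,u\text{ is an out-neighbour of the focus and }u\models\chi\,].$$
The modality $E_{\rm in}$ is symmetric. For $\mathit{id}$ replace the local mean by the mark, and for $\top$ replace it by $1$.

All counts in $\varphi$ now have the form required by Lemma 1, with $\eta=1/n$. Apply the lemma to all inequalities in parallel. Their polynomials have small ABPs by Lemma 7(a) and (F1). The last FNN evaluates the remaining Boolean structure with unit $n^{-k-1}$, using Lemma 6. $\square$

## 4 From MPNN to Determinants

### The Pieces of an MPNN

Fix an MPNN $M$ with $\ell$ layers, and labels $\lambda_0,\dots,\lambda_r$ that witness the independence of $\chi_1,\dots,\chi_r$. For $\boldsymbol c\in\mathbb N^r$, let $G_{\boldsymbol c}$ have a focus labelled $\lambda_0$, exactly $c_i$ nodes labelled $\lambda_i$, and edge set $V\times V$. This graph is regular and strongly marked. Every modality except $\mathit{id}$, and every aggregation, ranges over all of $V$.

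All nodes labelled $\lambda_i$ have the same state $\boldsymbol s_i$. Put $c_0=1$ and $n=\sum_{i\ge0}c_i$. If all $c_i$ are positive, the three kinds of aggregate are
$$\sum_i c_i\boldsymbol s_i,\qquad \frac1n\sum_i c_i\boldsymbol s_i,\qquad \max_i\boldsymbol s_i .$$
These expressions make sense for real $c_i$. They extend the output of $M$ to a continuous function $\mathrm{out}\colon\mathbb R_{>0}^r\to\mathbb R$. We use $\boldsymbol x=(c_1,\dots,c_{r-1})$ and $n$ as affine coordinates on this domain.

**Lemma 2.** *There is a finite set $\mathcal F\subseteq\mathbb Q[\boldsymbol x,n,1/n]$ with the following properties.*

1. *At every point, $\mathrm{out}$ agrees with some member of $\mathcal F$.*
2. *The sign of $\mathrm{out}$ is constant on every connected set that contains no zero of a nonzero member of $\mathcal F$.*
3. *Every member has degree at most $\ell$ in $\boldsymbol x$. If $M$ does not use sum, every member is a polynomial in $\boldsymbol x/n$ and $1/n$.*
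4. *For every $f\in\mathcal F$, $n^\ell f$ is a polynomial and $\mathrm{abp}(n^\ell f)=O(\dim(M)^3)$.*

*Proof.* A *pattern* specifies, for each label and each neuron, whether relu is replaced by the identity or by zero. It also specifies, for each coordinate of each max aggregation, which label supplies the value. There are finitely many patterns.

Under a fixed pattern, every quantity in the computation lies in $\mathbb Q[\boldsymbol x,n,1/n]$. Let $\mathcal F$ contain, for all patterns, the output, the arguments of all neurons at all labels, and the differences between the values of a state coordinate at two labels.

The true computation at a point follows a pattern: a neuron is active if its argument is positive, and a maximum is supplied by the first label attaining it. This gives (1).

On a connected set as in (2), each member of $\mathcal F$ has constant sign. Suppose two of its points had different patterns, and take the first choice, in order of computation, on which they differ. At both points this choice is determined by the signs of the same members of $\mathcal F$, a contradiction. So $\mathrm{out}$ agrees with a single member on the whole set, which gives (2).

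Under a fixed pattern, every FNN acts affinely at every label. An aggregation multiplies states by constants, by the $c_i$, or by the $c_i/n$. Each $c_i$ is affine in $(\boldsymbol x,n)$, and each $c_i/n$ is affine in $(\boldsymbol x/n,1/n)$. Induction on the layers gives (3).

For (4), fix a pattern. Let $\boldsymbol a_0=1$, and let $\boldsymbol a_j$ list the $3d_{j-1}$ aggregated numbers of layer $j$. The state at any label after layer $j$ is a linear function of $\boldsymbol a_0,\dots,\boldsymbol a_j$ with constant coefficients. Thus each coordinate of $\boldsymbol a_j$ has the form
$$n^{-\iota}\sum_{h<j}\boldsymbol b_h^{\mathsf T}\boldsymbol a_h ,$$
where the $\boldsymbol b_h$ are vectors of affine forms in $(\boldsymbol x,n)$. Here $\iota=1$ for mean and $\iota=0$ otherwise. The corresponding coordinate of $n^j\boldsymbol a_j$ is
$$\sum_{h<j}n^{j-h-\iota}\,\boldsymbol b_h^{\mathsf T}(n^h\boldsymbol a_h).$$
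Likewise, $n^\ell f$ is a combination of the coordinates of the $n^h\boldsymbol a_h$, with coefficients that are constant multiples of $n^{\ell-h}$.

Take one vertex for each of these coordinates, with $\boldsymbol a_0$ as the source, and add a sink for $n^\ell f$. There are $O(\dim(M)^2)$ coefficients. Each is a product of at most $\ell+1$ affine forms and is realised by a path. Since $\ell<\dim(M)$, this proves (4). $\square$

The bound in (4) depends neither on the number of neurons nor on the number of labels.

### Threshold Constraints

For the rest of this section, $M$ decides a threshold formula for a polynomial $p\in\mathbb Z[x_1,\dots,x_m]$ of degree $k\ge1$. Thus $r=m+1$. Replacing $p$ by $-p$ if necessary, assume that $p_k$ is positive somewhere on $\mathbb R_{>0}^m$. Put
$$q=p+x_1+\dots+x_m+1 .$$
Then $q$ has degree $k$, and on the graphs $G_{\boldsymbol c}$ the inequality $p(\boldsymbol x)\le y$ reads $q(\boldsymbol x)\le n$.

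For $0\ne f\in\mathbb Q[\boldsymbol x,n]$, let $\delta$ be the degree in $\boldsymbol x$ of $f(\boldsymbol x,q(\boldsymbol x)+w)$. Let $f^q(\boldsymbol x,w)$ be the part of this polynomial that has degree $\delta$ in $\boldsymbol x$. We say that $f$ *tracks* $q$ if $f^q$ depends on $w$.

**Example 2.** Let $f=(1+\sum_i x_i^2)(n-q(\boldsymbol x))+1$. At integer points, $f>0$ if and only if $q(\boldsymbol x)\le n$. Yet $n-q$ does not divide $f$. We have $f^q=w\sum_i x_i^2$, so $f$ tracks $q$.

Let $\mathcal P=\{n^\ell f: 0\ne f\in\mathcal F\}$. Choose a vector $\boldsymbol a$ of positive integers such that $p_k(\boldsymbol a)>0$ and, for each $f\in\mathcal P$, the polynomial $f^q(\boldsymbol a,w)$ is nonzero. This is possible because $\boldsymbol a$ only has to lie in a nonempty open cone and avoid the zeros of finitely many nonzero homogeneous polynomials.

For large $t\in\mathbb N$ we have $p(t\boldsymbol a)\ge2$, so the segment
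$$I_t=\{(t\boldsymbol a,n): q(t\boldsymbol a)-1\le n\le q(t\boldsymbol a)\}$$
lies in the domain of $\mathrm{out}$. Its upper endpoint describes a graph that satisfies the formula, and its lower endpoint one that does not. On these segments, $n/t^k$ tends to $q_k(\boldsymbol a)>0$.

**Lemma 3.** *Some $f\in\mathcal P$ has a zero on $I_t$ for infinitely many $t$. Every such $f$ tracks $q$.*

*Proof.* The sign of $\mathrm{out}$ is not constant on $I_t$. The first claim follows from Lemma 2(2) and the finiteness of $\mathcal P$.

Write the zeros as $(t\boldsymbol a,q(t\boldsymbol a)+w_t)$ with $w_t\in[-1,0]$, and pass to a subsequence on which $w_t\to w^*$. Then
$$0=t^{-\delta}f(t\boldsymbol a,q(t\boldsymbol a)+w_t)\longrightarrow f^q(\boldsymbol a,w^*).$$
The nonzero polynomial $f^q(\boldsymbol a,w)$ has a root, so it is not constant. $\square$

### Layers and Certainty

**Theorem 3.** *Let $M$ decide a threshold formula for a polynomial of degree $k\ge1$. Then $M$ has at least $k$ layers. If $M$ does not use sum, there is a constant $C$ such that its output is at most $Cn^{-k}$ on arbitrarily large graphs satisfying the formula.*

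*Proof.* Take $f$ from Lemma 3. The polynomial $f(t\boldsymbol a,n)\in\mathbb Q[t,n]$ is nonzero, because $f^q(\boldsymbol a,w)$ is. Its degree in $t$ is at most $\ell$ by Lemma 2(3), and at least $k$ by Lemma 8. Hence $\ell\ge k$.

Now suppose that $M$ does not use sum. Substitute $\boldsymbol x=t\boldsymbol a$ in the members of $\mathcal F$ to obtain a finite set $\mathcal H\subseteq\mathbb Q[t/n,1/n]$. Give $t^in^j$ the *order* $i+kj$. Call an element of this ring *small* if all its monomials have order at most $k(1-k)$. The small elements form a vector space.

Every $h\in\mathbb Q[t/n,1/n]$ that has a zero on infinitely many $I_t$ is small. Indeed, if $h\ne0$, Lemma 8 gives a monomial $t^in^j$ of maximal order with $i\ge k$. Since $j\le-i$, this order is at most $i(1-k)\le k(1-k)$.

Apply this to the members of $\mathcal H$ and their differences. For all large $t$ we obtain two facts:

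- A member with a zero on $I_t$ is small.
- Two members that agree at a point of $I_t$ are both small or both not small.

By Lemma 2(1), $I_t$ is the union of two closed sets: the points where $\mathrm{out}$ agrees with a small member, and those where it agrees with a member that is not small. These sets are disjoint by the second fact. The former contains the lower endpoint by the first fact, because $\mathrm{out}$ vanishes there. Since $I_t$ is connected, $\mathrm{out}$ agrees with a small member at every point of $I_t$.

For fixed $t$ the members are rational functions of $n$. So $I_t$ splits into finitely many intervals, on each of which the continuous function $\mathrm{out}$ equals one small member. On $I_t$, the derivative of a small member with respect to $n$ is
$$O(t^{k(1-k)}/n)=O(n^{-k}).$$
The segment has length $1$, so $\mathrm{out}$ is $O(n^{-k})$ at its upper endpoint. $\square$

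The restriction on sum is necessary. Appending $k$ global sums to the network of Theorem 1 raises its certainty to $1$.

### Size

It remains to recover $q$ from a polynomial that tracks it. The next two lemmas do not refer to networks. The first expands $f$ around a point $\boldsymbol e/\varepsilon$ far from the origin. In this expansion, $q$ and the unknown error occur at different powers of $\varepsilon$.

**Lemma 4.** *Let $f$ track a polynomial $q\in\mathbb Q[\boldsymbol x]$ of degree $k\ge1$, and let $\delta$ be as above. There are $\boldsymbol e\in\mathbb Q^m$ and $b,\gamma,\kappa\in\mathbb Q$, with $\kappa\neq0$, such that*
$$F(\boldsymbol x,w,\varepsilon)=\frac1\kappa\Big(\varepsilon^\delta f\big(\boldsymbol e/\varepsilon+\varepsilon^k\boldsymbol x,\ q(\boldsymbol e/\varepsilon)+b+w\big)-\gamma\Big)$$
*has the following properties.*

1. *$F\in\mathbb Q[\boldsymbol x,w,\varepsilon]$ and $F(\boldsymbol x,w,0)\in w+w^2\mathbb Q[w]$.*
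2. *There is $Y\in\varepsilon\,\mathbb Q[\boldsymbol x][[\varepsilon]]$ with $F(\boldsymbol x,Y,\varepsilon)=0$ such that, for $1\le j\le k$, the component of degree $j$ of $[\varepsilon^{kj}]Y$ is $q_j$.*
3. *For $i\le k^2$, the polynomial $[\varepsilon^i]Y$ has degree at most $k$.*

*Proof.* Since $f^q$ depends on $w$, we can choose rational $\boldsymbol e$ and $b$ with $\kappa=\partial_wf^q(\boldsymbol e,b)\ne0$. Let $\gamma=f^q(\boldsymbol e,b)$ and $g(\boldsymbol x,w)=f(\boldsymbol x,q(\boldsymbol x)+w)$. Define
$$H(\boldsymbol u,z,\varepsilon)=\frac1\kappa\Big(\varepsilon^\delta g\big((\boldsymbol e+\boldsymbol u)/\varepsilon,\ b+z\big)-\gamma\Big).$$
As $g$ has degree $\delta$ in $\boldsymbol x$, this is a polynomial, and
$$H(\boldsymbol u,z,0)=\big(f^q(\boldsymbol e+\boldsymbol u,b+z)-\gamma\big)/\kappa .$$
Hence $H(\boldsymbol 0,z,0)\in z+z^2\mathbb Q[z]$. By the formal implicit function theorem, there is $Z\in\mathbb Q[[\boldsymbol u,\varepsilon]]$ without constant term such that $H(\boldsymbol u,Z,\varepsilon)=0$.

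Let $\Delta=q(\boldsymbol e/\varepsilon+\varepsilon^k\boldsymbol x)-q(\boldsymbol e/\varepsilon)$. It has components of degrees $j=1,\dots,k$ in $\boldsymbol x$, and the component of degree $j$ is
$$\varepsilon^{kj}\big(q_j(\boldsymbol x)+\text{terms in }\varepsilon^{-1},\dots,\varepsilon^{-(k-j)}\big).\tag{$*$}$$
Since $kj-(k-j)\ge1$, we have $\Delta\in\varepsilon\,\mathbb Q[\boldsymbol x,\varepsilon]$. Substituting the definitions gives
$$F(\boldsymbol x,w,\varepsilon)=H(\varepsilon^{k+1}\boldsymbol x,\ w-\Delta,\ \varepsilon).$$
This proves (1), and shows that
$$Y=\Delta+Z(\varepsilon^{k+1}\boldsymbol x,\varepsilon)$$
is a root of $F$ in $\varepsilon\,\mathbb Q[\boldsymbol x][[\varepsilon]]$.

In the second summand, every term of degree $j$ in $\boldsymbol x$ is divisible by $\varepsilon^{(k+1)j}$. For $j\ge1$, such terms do not contribute to $[\varepsilon^{kj}]Y$, so $(*)$ gives (2). For $j>k$, they do not contribute to $[\varepsilon^i]Y$ with $i\le k^2$, which gives (3). $\square$

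**Lemma 5.** *If $f$ tracks a polynomial $q$ of degree $k\ge1$, then $\mathrm{abp}(q)\le(k+\mathrm{abp}(f))^{O(1)}$.*

*Proof.* Let $s=\mathrm{abp}(f)$, take $F$ and $Y$ from Lemma 4, and put $\Phi=w-F$. By Lemma 4(1), every monomial of $\Phi$ is divisible by $\varepsilon$ or by $w^2$.

A product of $i$ such monomials that has degree $i-1$ in $w$ has at most $(i-1)/2$ factors divisible by $w^2$. Its degree in $\varepsilon$ is therefore at least $(i+1)/2$. By (F2) over the field $\mathbb Q(\boldsymbol x)$, the series $Y$ agrees modulo $\varepsilon^{k^2+1}$ with the polynomial
$$Y^*(\boldsymbol x,\varepsilon)=\sum_{i=1}^{2k^2}\frac1i\,[w^{i-1}]\,\Phi^i .$$

Fix a rational value $\varepsilon_0\ne0$. Then $q(\boldsymbol e/\varepsilon_0)$ is just a constant. Up to a scalar factor and an added affine form, $\Phi(\boldsymbol x,w,\varepsilon_0)$ arises from $f$ by an affine substitution. So it has an ABP with $O(s)$ vertices. By Lemma 7(a)–(c), its $i$-th power has an ABP with $O(is)$ vertices, and each coefficient of that power in $w$ has one with $O(i^2s^2)$ vertices. Thus
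$$\mathrm{abp}\big(Y^*(\boldsymbol x,\varepsilon_0)\big)=O(k^6s^2).$$

Since $\deg f<s$, we have $\delta\le ks$ and $\deg_\varepsilon F\le2ks$. Hence $\deg_\varepsilon Y^*\le4k^3s$. By Lemma 7(c), each $[\varepsilon^{kj}]Y^*$ has an ABP with $O(k^9s^3)$ vertices, and its homogeneous components have ABPs of polynomial size as well.

By Lemma 4(2), these components include $q_1,\dots,q_k$. Adding them and the constant $q_0$ gives $q$. $\square$

We can now prove the main result.

**Theorem 4.** *Let $p\in\mathbb Z[x_1,\dots,x_m]$ be nonconstant.*

1. *If an MPNN $M$ with mean, sum and max aggregations decides a threshold formula for $p$, even only on regular strongly marked graphs, then $\mathrm{dc}(p)\le\dim(M)^{O(1)}$.*
2. *The least size and the least total dimension of an MPNN deciding $\theta_p$ are both $(m+\mathrm{dc}(p))^{\Theta(1)}$. The same holds for mean MPNN recognising $\theta_p$.*

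*Proof.* The arguments of this section use only the graphs $G_{\boldsymbol c}$. By Lemmas 2(4) and 3, some $f$ with $\mathrm{abp}(f)=O(\dim(M)^3)$ tracks $q$. By Theorem 3, $k\le\ell<\dim(M)$. Lemma 5 gives $\mathrm{abp}(q)\le\dim(M)^{O(1)}$. Since $p$ and $q$ differ by an affine form, (F1) gives (1).

For $\theta_p$ we also have $\dim(M)\ge d_0>m$, which gives the lower bound in (2). The upper bound follows from Theorem 1, (F1) and $k<\mathrm{abp}(p)$. $\square$

Thus the network of Theorem 1 is optimal in three respects at once. It has the fewest layers, the best order of certainty available without sum, and the least size up to a polynomial.

**Corollary 1.** *The following are equivalent.*

1. *Valiant's conjecture over $\mathbb Q$ is false.*
2. *The formulas $\theta_{\mathrm{per}_r}$ are recognised by mean MPNN of size $r^{O(1)}$.*
3. *They are decided by MPNN of total dimension $r^{O(1)}$, with mean, sum and max aggregations and FNN of any size.*

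Theorem 4(1) does not depend on $m$. It therefore gives unconditional exponential bounds when labels encode many types of node.

**Corollary 2.** *Let labels consist of the mark, a flag and a string in $\{0,1\}^r$. Among the unmarked nodes, let $x_\sigma$ count the unflagged nodes with string $\sigma$, and let $y$ count the flagged nodes. Every MPNN deciding $\sum_\sigma x_\sigma^2\le y$ has total dimension $2^{\Omega(r)}$.*

*Proof.* A polynomial with an ABP on $s$ vertices is a function of at most $s^2$ affine forms, so its Hessian has rank at most $s^2$. The Hessian of $\sum_\sigma x_\sigma^2$ has rank $2^r$. Apply (F1) and Theorem 4(1). $\square$

The use of Hessian rank to bound the number of communicated values goes back to Abelson (1980).

The uniform-attention transformers of Sälzer, Köcher et al. (2026) are MPNN that use only the global mean, with the end marker as focus and rational vectors as labels. No argument in this section needs labels to be Boolean. Theorems 3 and 4(1) therefore hold for these transformers too.

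## 5 Further Constraints and Networks

### Homogeneous Constraints

For the homogeneous constraints singled out by SBL, the extra count $y$ can be dropped.

**Theorem 5.** *Let $p\in\mathbb Z[c_1,\dots,c_m]$ be homogeneous and irreducible over $\mathbb Q$, and let it take both signs on $\mathbb R_{>0}^m$. The least size and the least total dimension of an MPNN deciding $p(\boldsymbol c)\le0$, on the global counts of $m$ distinct colours, are both $(m+\mathrm{dc}(p))^{\Theta(1)}$.*

*Proof.* Lemma 1 gives the upper bound. For the lower bound, apply Lemma 2 with $r=m$. Write the polynomials $n^\ell f$, for $0\ne f\in\mathcal F$, in the coordinates $\boldsymbol c$, and let $T$ be the product of their leading forms. We claim that $p$ divides $T$.

Suppose not. Then $p$ and $T$ are coprime, so their common real zeros have dimension at most $m-2$. Removing these zeros from $\mathbb R_{>0}^m$ leaves a connected set. The closures of $\{p>0\}$ and $\{p<0\}$ both meet this set and together cover it. So they intersect at one of its points. There $p$ vanishes, and hence $T$ does not.

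Let $U\subseteq\mathbb R_{>0}^m$ be a closed ball around this point on which $T$ has no zero. For large $t$ the leading forms dominate on $tU$, so no nonzero member of $\mathcal F$ vanishes there. By Lemma 2(2), $\mathrm{out}$ has constant sign on $tU$. But $U$ contains rational points with $p>0$ and with $p<0$. For suitable large $t$, the set $tU$ therefore contains integer points of both kinds, a contradiction.

Being irreducible, $p$ divides one of the leading forms. This form has an ABP with $\dim(M)^{O(1)}$ vertices, by Lemmas 2(4) and 7. Since $m<\dim(M)$, (F3) and (F1) complete the proof. $\square$

### Arbitrary Counting Properties

A set $S\subseteq\mathbb N^m$ defines a *global counting property*: the vector of global counts of $m$ distinct colours lies in $S$.

A *determinantal circuit* is a sequence of polynomials $g_j\in\mathbb Z[\boldsymbol c,z_1,\dots,z_{j-1}]$, for $1\le j\le N$, each given as the determinant of a matrix of rational affine forms. On input $\boldsymbol c$, it successively sets $z_j=[g_j\le0]$ and accepts if $z_N=1$. Its *size* is $m$ plus the sum of the orders of the matrices. This is a threshold circuit whose gates test determinants, in the spirit of the weak model of real computation of Koiran (1997).

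**Theorem 6.** *For every $S\subseteq\mathbb N^m$, the following quantities are polynomially related or all infinite:*

1. *the least size of a determinantal circuit for $S$;*
2. *the least size of a mean MPNN recognising the global counting property $S$;*
3. *the least size of an MPNN with mean, sum and max deciding it.*

*Proof.* Quantity (3) is at most quantity (2).

To bound (2) by (1), apply Lemma 1 to $g_1,\dots,g_N$ in turn. After step $j$, every node knows $z_j$ in the current unit. Convert all earlier bits to this unit by Lemma 6. The new bits $z_jb_0(u)$ sum to $z_j$ over all nodes, so $z_j$ is available as a count in later steps. Each step has polynomial cost.

To bound (1) by (3), simulate the MPNN on $G_{\boldsymbol c}$, keeping one state for each of the $m+1$ labels. Labels with $c_i=0$ contribute nothing to sums and means, and are excluded from maxima. The circuit has the following bits:

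- the bits $[c_i\le0]$;
- for each label and neuron, a bit saying whether the argument of the neuron is at most $0$;
- for each coordinate of each max aggregation, the pairwise comparisons of the labels, and bits selecting the first present label that attains the maximum.

The selection bits are Boolean functions of earlier bits, and Boolean gates are affine tests.

Multiply all numerical values of layer $j$ by $n^j$, which preserves signs. Each scaled value is then a sum of earlier scaled values, each multiplied by a bounded number of affine forms in $\boldsymbol c$ and the earlier bits. Here the numbers $n^j$ are included among the values, to account for biases. Hence every tested value has an ABP of polynomial size in $\boldsymbol c$ and the earlier bits. Clear its denominators by a positive factor and apply (F1). $\square$

### Gated Networks

A *gated MPNN* may also contain *product neurons*, which output the product of two affine functions of the preceding layer. Up to a constant factor in size, this is the same as adding gated units $\mathrm{relu}(z)\cdot z'$, or adding squared ReLU neurons.

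Let $\mathrm{bc}(p)$ be the least size of an arithmetic circuit that computes an element of $p+\varepsilon\,\mathbb Q[\boldsymbol x,\varepsilon]$. The circuit has binary $+$ and $\times$ gates, and its inputs are $\boldsymbol x$, $\varepsilon$, $1/\varepsilon$ and rational constants.

Consider families of polynomials with polynomially bounded degree and number of variables. Polynomial bounds on $\mathrm{dc}$, on circuit size and on $\mathrm{bc}$ define the classes
$$\mathrm{VBP}\subseteq\mathrm{VP}\subseteq\overline{\mathrm{VP}}_\varepsilon .$$
The last is the *presentable border* of VP (Bhargav, Dwivedi and Saxena 2024; see also Bürgisser 2004, Section 2). It appears here because the mark supplies the number $1/n$, from which a gated network can make a very small $\varepsilon$.

**Theorem 7.** *Let $p\in\mathbb Z[x_1,\dots,x_m]$ have degree $k\ge1$. A gated mean MPNN with one layer and size $(m+\mathrm{bc}(p))^{O(1)}$ recognises $\theta_p$. Conversely, if a gated MPNN $M$ decides $\theta_p$, then $\mathrm{bc}(p)\le(k+\mathrm{size}(M))^{O(1)}$.*

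*Proof.* Let a circuit of size $s$ compute $C=p+\varepsilon Q(\boldsymbol x,\varepsilon)$. The degree of $Q$ in $\boldsymbol x$ is at most $2^s$. Let the integer $B\ge1$ bound the sum of the absolute values of its coefficients. Choose
$$\varepsilon=n^{-2^s}/(4B).$$
Then $|C-p|\le1/4$ whenever $0\le x_i\le n$.

One global mean gives $\boldsymbol x/n$, $y/n$ and $1/n$, and repeated squaring gives $\varepsilon$. The FNN evaluates the circuit on fractions, storing numerators and denominators separately. It represents $x_i$ by the pair $(x_i/n,1/n)$ and $1/\varepsilon$ by the pair $(1,\varepsilon)$. In this way it obtains $A$ and $D$ with $A/D=|C|-y$. The denominator $D\in(0,1]$ is a product of powers of $1/n$ and $\varepsilon$, so it depends only on $n$.

If $\theta_p$ holds then $A/D\le1/4$, and otherwise $A/D\ge3/4$. Thus the output $\min(D/4,\mathrm{relu}(D/2-A))$ recognises $\theta_p$ with certainty $D/4$.

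For the converse, the proofs of Lemma 2(1) and (2) are unaffected by product neurons. Each member of $\mathcal F$ now has a circuit of size $\mathrm{size}(M)^{O(1)}$ in $\boldsymbol x$, $n$ and $1/n$, obtained by copying the network once per label. Separating numerators and denominators gives a circuit of comparable size for a polynomial, namely that member times a power of $n$. Use the nonzero polynomials obtained in this way as $\mathcal P$. The proof of Lemma 3 shows that some $f\in\mathcal P$ tracks $q$.

Take $F$ and $Y$ from Lemma 4. The exponent $\delta$ is at most $k\deg f$, so repeated squaring computes $\varepsilon^\delta$ with polynomially many gates. The expression $q(\boldsymbol e/\varepsilon)$ is a univariate polynomial of degree at most $k$ in $1/\varepsilon$. Hence $F$ has a circuit of size $(k+\mathrm{size}(M))^{O(1)}$ in $\boldsymbol x$, $w$, $\varepsilon$ and $1/\varepsilon$.

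Put $Y_0=0$ and $Y_{i+1}=Y_i-F(\boldsymbol x,Y_i,\varepsilon)$. By Lemma 4(1), all $Y_i$ lie in $\varepsilon\,\mathbb Q[\boldsymbol x,\varepsilon]$, and
$$F(\boldsymbol x,Y_i,\varepsilon)-F(\boldsymbol x,Y,\varepsilon)\in(Y_i-Y)\big(1+\varepsilon\,\mathbb Q[\boldsymbol x][[\varepsilon]]\big).$$
By induction, $Y_i\equiv Y\pmod{\varepsilon^{i+1}}$. So $W=Y_{k^2}$ has a circuit of polynomial size and agrees with $Y$ modulo $\varepsilon^{k^2+1}$.

Fix $1\le j\le k$. By Lemma 4(2), (3) and interpolation in two variables, some rational linear combination of the polynomials
$$W(\mu\boldsymbol x,\nu\varepsilon),\qquad \mu\in\{1,\dots,k+1\},\quad \nu\in\{1,\dots,k^2+1\},$$
is congruent to $\varepsilon^{kj}q_j$ modulo $\varepsilon^{k^2+1}$. Multiplying by $\varepsilon^{-kj}$ gives an element of $q_j+\varepsilon\,\mathbb Q[\boldsymbol x,\varepsilon]$. Summing over $j$ and correcting by an affine form gives the required circuit for $p$. $\square$

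**Corollary 3.** *Consider a family of nonconstant integer polynomials with polynomially bounded degree and number of variables. Its standard threshold formulas have ReLU MPNN of polynomial size if and only if the family is in $\mathrm{VBP}$. They have gated MPNN of polynomial size if and only if it is in $\overline{\mathrm{VP}}_\varepsilon$.*

## 6 Summary and Outlook

The resources an MPNN needs to compare a polynomial with a count are determined by two invariants of the polynomial. The degree fixes the number of layers and, without sum, the certainty (Theorems 1 and 3). The determinantal complexity fixes size and total dimension up to a polynomial (Theorem 4). Sum and max save at most a polynomial amount on any global counting property (Theorem 6). Gating enlarges the class of polynomial-degree threshold constraints with small networks exactly if $\mathrm{VBP}\ne\overline{\mathrm{VP}}_\varepsilon$ (Corollary 3).

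The statement about the permanent is an equivalence with Valiant's conjecture, whereas the bounds in Theorem 3 and Corollary 2 are unconditional. We have not optimised the exponents in Lemma 5. Our lower bounds use arbitrarily large graphs, and it would be useful to know the graph size at which they begin to apply. The corresponding questions for nested modalities, smooth activations and softmax attention are not settled here.

## A Omitted Technicalities

**Lemma 6.** *Let $B$ be a rational constant, $0<\eta'\le\eta$, $b,b'\in\{0,1\}$ and $|z|\le B\eta$. From $\eta$, $\eta'$, $\eta b$, $\eta b'$ and $z$, a constant number of ReLU neurons compute $\eta(1-b)$, $\eta bb'$, $\eta'b$ and $bz$.*

*Proof.* The first value is linear in the inputs. The second is $\mathrm{relu}(\eta b+\eta b'-\eta)$. The third is $\min(\eta b,\eta')$, and $\min(s,t)=s-\mathrm{relu}(s-t)$. The last is
$$\mathrm{relu}\big(z-B(\eta-\eta b)\big)-\mathrm{relu}\big(-z-B(\eta-\eta b)\big).\qquad\square$$

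The facts in the next lemma are standard.

**Lemma 7.**

(a) *A linear combination or product of $f_1,\dots,f_r$ has an ABP with at most $\sum_i\mathrm{abp}(f_i)$ vertices.*

(b) *Substituting affine forms for variables does not increase $\mathrm{abp}$.*

(c) *Let $g(\boldsymbol x,w)$ have degree at most $D$ in $w$, and let $\mathrm{abp}(g(\boldsymbol x,w_0))\le s$ for all rational $w_0\ne0$. Then $\mathrm{abp}([w^i]g)\le(D+1)s$. In particular, every homogeneous component of a polynomial $f$ has an ABP with at most $\mathrm{abp}(f)^2$ vertices.*

(d) *If $\mathrm{abp}(p)=s$ and $k\ge\deg p$, then $p=\boldsymbol\alpha^{\mathsf T}(I+R+\dots+R^k)\boldsymbol\beta$ for rational vectors $\boldsymbol\alpha,\boldsymbol\beta$ and an $s\times s$ matrix $R=\sum_i x_iR_i$ with rational $R_i$.*

*Proof.* For (a), join the programs in parallel or in series, and absorb scalars into the edges leaving the source. For (b), substitute in the edge labels.

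For (c), interpolation expresses $[w^i]g$ as a linear combination of $D+1$ values $g(\boldsymbol x,w_0)$. Homogeneous components are the coefficients of $g=f(w\boldsymbol x)$.

For (d), order the vertices topologically. Write the weighted adjacency matrix as $C+N$, with $C$ constant and $N$ linear in $\boldsymbol x$. Both are strictly triangular, and $p$ is the source–sink entry of
$$(I-C-N)^{-1}=\sum_{j\ge0}R^j(I-C)^{-1},\qquad R=(I-C)^{-1}N .$$
The $j$-th summand is homogeneous of degree $j$, so those with $j>k$ contribute nothing to this entry. $\square$

**Lemma 8.** *Let $0\ne h\in\mathbb Q[t,n,1/n]$ vanish on a sequence of points $(t,n_t)$ with $t\to\infty$ and $n_t/t^k\to\rho>0$. Among the monomials $t^in^j$ of $h$ that maximise $i+kj$, one has $i\ge k$.*

*Proof.* If only one monomial attained the maximum $\omega$, then $t^{-\omega}h(t,n_t)$ would have a nonzero limit. So two different monomials attain it. Their exponents of $t$ are nonnegative and differ by a nonzero multiple of $k$. $\square$

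## References

- Abelson, H. 1980. Lower bounds on information transfer in distributed computations. *J. ACM* 27.
- Altabaa, A.; Schnabel, T.; and Tomlinson, K. 2026. Putting transformer theories to the test. arXiv:2610.32104.
- Barceló, P.; Kostylev, E. V.; Monet, M.; Pérez, J.; Reutter, J.; and Silva, J. P. 2020. The logical expressiveness of graph neural networks. *ICLR*.
- Barlag, T.; Holzapfel, V.; Strieker, L.; Virtema, J.; and Vollmer, H. 2024. Graph neural networks and arithmetic circuits. *NeurIPS*.
- Benedikt, M.; Lu, C.-H.; Motik, B.; and Tan, T. 2024. Decidability of graph neural networks via logical characterizations. *ICALP*.
- Bhargav, C. S.; Dwivedi, P.; and Saxena, N. 2024. Learning the coefficients: A presentable version of border complexity and applications to circuit factoring. *STOC*.
- Bhattacharjee, S.; Kumar, M.; Rai, S. S.; Ramanathan, V.; Saptharishi, R.; and Saraf, S. 2025. Closure under factorization from a result of Furstenberg. arXiv:2506.23214.
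- Bürgisser, P. 2004. The complexity of factors of multivariate polynomials. *Found. Comput. Math.* 4.
- Furstenberg, H. 1967. Algebraic functions over finite fields. *J. Algebra* 7.
- Grohe, M. 2023. The descriptive complexity of graph neural networks. *LICS*.
- Khalife, S., and Basu, A. 2023. On the power of graph neural networks and the role of the activation function. arXiv:2307.04661.
- Koiran, P. 1997. A weak version of the Blum, Shub, and Smale model. *J. Comput. Syst. Sci.* 54.
- Mahajan, M., and Vinay, V. 1997. Determinant: Combinatorics, algorithms, and complexity. *Chicago J. Theor. Comput. Sci.*
- Malod, G., and Portier, N. 2008. Characterizing Valiant's algebraic complexity classes. *J. Complexity* 24.
- Nunn, P.; Sälzer, M.; Schwarzentruber, F.; and Troquard, N. 2024. A logic for reasoning about aggregate-combine graph neural networks. *IJCAI*.
- Sälzer, M.; Bergsträßer, P.; and Lin, A. W. 2026. The polynomial counting capabilities of message passing neural networks. arXiv:2605.10393.
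- Sälzer, M.; Köcher, C.; Kozachinskiy, A.; Zetzsche, G.; and Lin, A. W. 2026. The counting power of transformers. *ICLR*. arXiv:2505.11199.
- Sinhababu, A., and Thierauf, T. 2021. Factorization of polynomials given by arithmetic branching programs. *Comput. Complexity* 30.
- Valiant, L. G. 1979. Completeness classes in algebra. *STOC*.
- Yao, A. C.-C. 1991. Lower bounds for algebraic computation trees with integer inputs. *SIAM J. Comput.* 20.
- Zweig, A., and Bruna, J. 2022. Exponential separations in symmetric neural networks. *NeurIPS*.
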